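# Optimality of Bayesian adaptive tomography and exact infidelity scalings for quantum states, detectors and processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive measurements can improve the infidelity of quantum tomography from $O(1/\sqrt N)$ to $O(1/N)$, where $N$ is the number of copies. Bayesian adaptive tomography always performs the measurement with the largest expected information gain. It has shown this improvement in simulations and experiments since 2012, but without a proof. Here we prove that it is optimal in two senses. For every prior on $d$-dimensional states of rank at most $r$, its mean infidelity is $O(dr^2/N)$, which matches the lower bound for single-copy measurements. With the flat prior, it attains the best possible scaling in $N$ at every state, detector and process, whatever probes and measurements are available. We then determine this scaling and give a necessary and sufficient condition for it to be $1/N$. Intermediate scalings exist: every rational exponent between $1/2$ and $1$ is optimal for some process in standard process tomography. We also characterize the mixed input states that allow $1/N$ scaling in ancilla-assisted process tomography.

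## I. Introduction

Building a quantum device requires an accurate description of the states it prepares, the measurements it makes and the operations it applies. These descriptions are supplied by quantum state tomography (QST), quantum detector tomography (QDT) and quantum process tomography (QPT). Their accuracy is usually reported as an infidelity, which is very sensitive to small eigenvalues. Near rank-deficient targets, static measurements therefore reach only about $1/\sqrt N$, while adaptive ones can reach $1/N$ [1,2].

Xiao et al. [3] recently treated the three tasks together. They showed that an estimator has infidelity $O(1/N)$ at a fixed target exactly when its mean squared error and its spurious eigenvalues are both $O(1/N)$. They also gave adaptive algorithms with these properties for QST, QDT and ancilla-assisted process tomography (AAPT). Three questions remain.

(i) *Is Bayesian adaptive tomography optimal?* The rule of Huszár and Houlsby [4] works with any set of measurements and has been implemented for states and processes [5–7]. Ref. [3] lists a proof of its optimal scaling as an open problem. The statistical theory of the rule [8,9] is asymptotic and assumes regularity conditions that fail when outcome probabilities approach zero, which is where adaptivity matters. Finite-sample guarantees are known for other, specially designed algorithms. These reach $dr^2/N$ up to logarithmic factors [10–12], against a lower bound of order $dr^2/N$ [10,13].

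(ii) *What scaling does a given apparatus allow?* The algorithms of Refs. [3,10–12] need arbitrary probes or measurement bases, and the criterion of Ref. [3] does not say whether a restricted apparatus can satisfy it. Struchalin et al. [14] gave one necessary condition and a different sufficient condition in terms of Fisher information. In standard, ancilla-free QPT, $1/N$ scaling has been found only for some processes [7].

(iii) *Do mixed input states suffice in AAPT?* This question is posed at the end of Ref. [3].

In this work we answer all three. Theorems 1 and 2 establish the optimality of the Bayesian rule. Theorem 3 gives the optimal scaling for each target and apparatus. Theorems 4 and 5 apply it to standard QPT and to AAPT.

## II. Results

### A. Preliminaries and a common model for the three tasks

We describe a target by its normalized Choi matrix $S$ on an output space tensored with an input space of dimension $d_{\rm in}$.

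- For a state, $S=\rho$ and $d_{\rm in}=1$. In the other cases $d_{\rm in}=d$.
- For a detector $\{P_i\}$, $S=d^{-1}\bigoplus_i P_i^{T}$.
- For a trace-preserving process with process matrix $X$, $S=X/d$.
- For a non-trace-preserving process, we append the loss block $(I-\operatorname{Tr}_1X)/d$.

Let $\mathcal L$ be the space of Hermitian matrices with the relevant block structure. The targets form the compact convex set
$$K=\{S\in\mathcal L:\ S\ge0,\ \operatorname{Tr}_1S=I/d_{\rm in}\},$$
whose dimension we denote by $D\ge1$.

A *setting* $M=\{E_y\}$ is a finite family of positive semidefinite *effects* in $\mathcal L$, with $\sum_yE_y=I\otimes d_{\rm in}\varrho$ for some density matrix $\varrho$. Outcome $y$ has probability $p_y(S)=\operatorname{Tr}E_yS$. In QST a setting is a positive operator-valued measure (POVM). An *apparatus* $\mathcal M$ is any nonempty set of settings. A *protocol* uses the target $N$ times, one use at a time, and chooses each setting from $\mathcal M$ according to the earlier outcomes.

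We measure error by the squared Bures distance
$$b(S,T)=\operatorname{Tr}S+\operatorname{Tr}T-2\operatorname{Tr}\sqrt{\sqrt S\,T\sqrt S}.$$
For unit-trace matrices, $1-F\le b\le2(1-F)$, where $F$ is the squared Uhlmann fidelity. The quantity $b$ is additive over blocks. At a fixed nonzero block, it is equivalent up to constants to the unified infidelity of Ref. [3].

For a distribution $\pi$ on $K$ with mean $m$, the information gain of a setting and the largest available gain are
$$J_\pi(M)=\int\sum_y p_y(T)\log\frac{p_y(T)}{p_y(m)}\,d\pi(T),\qquad G(\pi)=\sup_{M\in\mathcal M}J_\pi(M).$$
Bayesian adaptive tomography (Algorithm 1 in Methods) maximizes $J$ under the current posterior $\pi_k$ and finally returns the posterior mean. We allow inexact maximization: the chosen setting needs only a fixed fraction $\eta\in(0,1]$ of the largest gain. In Sections II B and II C, $C$ denotes an absolute constant.

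### B. Optimal infidelity for every prior

Let $\tau_r(\rho)$ be the sum of all but the $r$ largest eigenvalues of $\rho$. The following results are proved in Supplementary Section II.

**Theorem 1.** *Draw a state $\rho$ on $\mathbb C^d$, $d\ge2$, from an arbitrary prior. Run Algorithm 1 with this prior and with all POVMs available. Then for every $N\ge1$,*
$$\mathbb E\,[1-F(\hat\rho,\rho)]\le C\min_{1\le r\le d}\Big\{\frac{dr^2}{\eta^2N}+\mathbb E\,\tau_r(\rho)\Big\}.$$
*If only measurements in orthonormal bases are available, the bound $Cd^3/(\eta^2N)$ still holds.*

The algorithm is not given $r$. The theorem covers the Hilbert–Schmidt prior, the Bures prior and the induced rank-$r$ priors of Ref. [4]. Applied to Choi states, it gives $O(d^2r^2/N)$ for AAPT of processes of Kraus rank $r$. The estimate is then automatically a valid process.

Randomizing the prior turns the average guarantee into a worst-case guarantee.

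**Corollary 1.** *For all $d,r,N$ there is a probability distribution on finitely many priors such that Algorithm 1, started from a prior drawn from it, satisfies*
$$\mathbb E_\rho[1-F(\hat\rho,\rho)]\le C\Big(\frac{dr^2}{\eta^2N}+\tau_r(\rho)\Big)\quad\text{for every state }\rho.$$

Nayak and Zhou [13, Theorem 1.1] proved that adaptive single-copy protocols need $\Omega(dr^2/\varepsilon^2)$ copies to learn every state of rank at most $r$ to small trace-norm error $\varepsilon$. By the Fuchs–van de Graaf and Markov inequalities, the worst-case mean infidelity is thus $\Omega(\min\{1,dr^2/N\})$. Our bounds match this order, without the logarithmic factors of Refs. [10–12].

### C. Optimal scaling for every target and every apparatus

The ability of an apparatus to tell two targets apart is measured by
$$H_M(S,T)=\sum_y\Big(\sqrt{p_y(S)}-\sqrt{p_y(T)}\Big)^2,\qquad h(S,T)=\sup_{M\in\mathcal M}H_M(S,T).$$
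We use these formulas for all positive semidefinite $S,T\in\mathcal L$. Following the modulus-of-continuity approach in statistics [15,16], define
$$B_N(S)=\{T\in K:h(S,T)\le1/N\},\qquad \omega_N(S)=\sup_{T\in B_N(S)}b(S,T).$$
The set $B_N(S)$ consists of targets that $N$ uses cannot reliably distinguish from $S$.

A protocol that always outputs $S$ is perfect at $S$, so optimality at a single point is not meaningful. We therefore judge a protocol by its *local risk*
$$\mathcal R_N(S)=\sup_{T\in B_N(S)}\mathbb E_T\,b(T,\hat S).$$

**Theorem 2.** *Let $\mathcal M$ be any apparatus, and put $\Gamma=\eta^{-1}D^4\log^3(2D/\eta)$. Run Algorithm 1 with the flat (Lebesgue) prior on $K$. For every $S\in K$ and $N\ge1$:*

*(a) The posterior satisfies*
$$\Big(\mathbb E_S\int h(S,T)^2\,d\pi_N(T)\Big)^{1/2}\le \frac{C\Gamma}{N}.$$

*(b) Algorithm 1 has $\mathcal R_N(S)\le C\Gamma^2\omega_N(S)$. Every protocol using $\mathcal M$, even one designed with knowledge of $S$, has $\mathcal R_N(S)\ge\omega_N(S)/32$.*

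The proof is in Supplementary Section III. The constants do not depend on the apparatus, or on the rank, spectrum or degeneracy of the target. In view of (b), we call $\omega_N(S)$ the *optimal scaling at $S$*.

**Corollary 2.** *With the flat prior, $\sup_{S\in K}\mathbb E_S\,b(S,\hat S)\le C\Gamma/N$ in QST with all orthonormal bases. The same holds in trace-preserving AAPT with a maximally entangled input and all joint bases. In QDT with $L$ outcomes and all pure probes, the bound is $CL\Gamma/N$.*

Unlike the bounds of Ref. [3], these do not deteriorate as a nonzero eigenvalue tends to zero.

### D. A characterization of the optimal scaling

Call an apparatus *complete* if its effects span $\mathcal L$. Call an effect $E$ *dark* for $S$ if $\operatorname{Tr}ES=0$. For a singular target $S$, define
$$\gamma(t)=\inf_Z h(S,S+tZ),\qquad t_N=\sup\{t\in[0,1]:\gamma(t)\le1/N\},$$
where $Z\in\mathcal L$ runs over density matrices supported on $\ker S$. Thus $t_N$ is the largest weight that can be added to the kernel without being noticed in $N$ uses.

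Below, $\asymp$ means equality for large $N$ (or small $t$) up to constants depending on $S$ and $\mathcal M$.

**Theorem 3.** *Let $\mathcal M$ be complete and let $S\in K$.*

*(a) If $S$ is nonsingular, then $\omega_N(S)\asymp1/N$. Otherwise $\omega_N(S)\asymp t_N$.*

*(b) Suppose $\mathcal M$ is a compact set of settings with a fixed number of outcomes. Then $\omega_N(S)=O(1/N)$ if and only if the ranges of the dark effects span $\ker S$.*

*(c) Suppose $\mathcal M$ is a semialgebraic set of settings with a fixed number of outcomes. Then $\omega_N(S)\asymp N^{-\alpha}$ for a rational $\alpha\in[1/2,1]$.*

For a kernel of dimension $k\ge1$ and an estimator of unrestricted rank, Ref. [14] found one dark effect to be necessary and $k^2$ independent ones to be sufficient. Part (b) gives the exact condition, which $k$ rank-one effects can meet.

### E. Standard and ancilla-assisted process tomography

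In standard QPT, a setting consists of a pure input state and an orthonormal output basis, with no ancilla. This apparatus is complete, compact and semialgebraic.

**Theorem 4.** *For every rational $\alpha\in[1/2,1]$ there is a trace-preserving process whose optimal scaling in standard QPT is $N^{-\alpha}$. The value $\alpha=2/3$ occurs for a two-qubit process. Qubit amplitude damping, with any damping probability in $(0,1)$, has $\alpha=1/2$.*

With Theorem 3(c), this shows that the exponents of standard QPT are exactly the rationals in $[1/2,1]$. It also shows that near amplitude damping, no adaptive choice of inputs and bases improves on the static scaling.

In AAPT, fix an input $\sigma$ on $\mathbb C^d\otimes\mathbb C^{d_B}$, $d\ge2$, and allow all joint output bases. As usual, assume that $\sigma$ has operator Schmidt rank $d^2$, so that the apparatus is complete. Let $|\Psi\rangle=d^{-1/2}\sum_j|jj\rangle$.

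**Theorem 5.** *If some operator $R:\mathbb C^{d_B}\to\mathbb C^d$ satisfies*
$$(I\otimes R)\,\sigma\,(I\otimes R)^\dagger=|\Psi\rangle\langle\Psi|,$$
*then $\omega_N(S)\le\|R\|_{\rm op}^2/N$ for every trace-preserving process. If no such $R$ exists, then $\omega_N(S)\asymp N^{-1/2}$ for the process $S=(I-|\Psi\rangle\langle\Psi|)/(d^2-1)$.*

When $d_B=d$, such an $R$ is invertible, so only pure inputs give $1/N$ scaling for all processes. When $d_B>d$, some mixed inputs work. An example is a mixture of $|\Psi\rangle\langle\Psi|$ with a state in which the ancilla occupies an extra level.

Theorems 3–5 are proved in Supplementary Section IV.

## III. Discussion

We have shown that one myopic rule attains the optimal infidelity scaling in state, detector and process tomography. Planning several measurements ahead, or tailoring an algorithm to a target, cannot improve the exponent. The exponent is set by how well the available effects probe the kernel of the target.

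Our results have several limitations.

- Theorem 2 uses the flat prior, and we do not claim that its dependence on $D$ is optimal.
- Corollary 1 has the optimal dependence on dimension, but its random prior is not explicit. It would be interesting to know whether a single natural prior has the same property.
- We assume exact posterior updates and do not analyze particle approximations.
- The lower bounds concern protocols that keep no quantum memory between uses of the target.

## IV. Methods

### A. Bayesian adaptive tomography

> **Algorithm 1** (Huszár and Houlsby [4], with inexact maximization)
>
> **Input:** prior $\pi_0$, apparatus $\mathcal M$, number of uses $N$, tolerance $\eta$.
>
> For $k=0,\dots,N-1$:
> 1. Choose $M_{k+1}\in\mathcal M$ with $J_{\pi_k}(M_{k+1})\ge\eta\,G(\pi_k)$.
> 2. Apply it to one use of the target and record the outcome $y$.
> 3. Update $d\pi_{k+1}(T)\propto p_y(T)\,d\pi_k(T)$.
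>
> **Return** $\hat S=m_N$, where $m_k=\int T\,d\pi_k(T)$.

If an outcome of zero predictive probability occurs, the algorithm stops and returns the current mean. This has probability zero in Theorems 1 and 2.

### B. Proof strategy

Theorem 1 follows from two inequalities. If the current mean error is $\varepsilon$, some measurement gains information of order $\varepsilon/r$. On the other hand, $n$ adaptive single-copy measurements gain at most $7\sqrt{dn\varepsilon}$ in total. The error can therefore stay near $\varepsilon$ for only $O(dr^2/\varepsilon)$ steps.

Trading loss against information in this way is familiar from bandit theory [17]. The first inequality extends the use of eigenbasis and pair measurements in Ref. [18]. The second is a finite-sample counterpart of the Gill–Massar inequality [19]. Its proof uses a matrix version of the square-root potential of Ref. [20] and a resolvent estimate in the style of Ref. [21].

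Theorem 2 uses the fact that Born's rule makes the flat-prior posterior log-concave. We follow a fractional power of the likelihood, as in Ref. [22], and compare volumes by shrinking convex sets, as in Ref. [23]. A recursion from $N/2$ to $N$ avoids any factor of $\log N$.

---

# Supplemental Material

**Notation.** The Frobenius norm is $\|\cdot\|$, logarithms are natural, and $0/0$ is read as $0$. The constants $C,c>0$ may change from line to line. They are absolute in Sections I–III and may depend on the target and apparatus in Section IV. We write $\mathcal F_k$ for the history after $k$ uses, including any private randomness.

## I. Preliminaries on distances

We use four known facts about positive semidefinite matrices. For the first three see Ref. [24]. The fourth follows from Proposition 2.31 and Eq. (33) of Ref. [11].

**(B1)** $b(S,T)$ is the minimum of $\|A-A'\|^2$ over matrices of equal size with $AA^\dagger=S$ and $A'A'^\dagger=T$, and $\sqrt b$ is a metric. Appending columns shows that $b(S+Z,T+Z)\le b(S,T)$ and $b(S,S+Z)\le\operatorname{Tr}Z$ for $Z\ge0$.

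**(B2)** $b(S,T)$ is the maximum of $H_M(S,T)$ over POVMs, and an orthonormal basis attains it. In particular, $b$ is jointly convex.

**(B3)** $b(T,\sigma)=\sup_{Y>0}\{\operatorname{Tr}(I-Y)T+\operatorname{Tr}(I-Y^{-1})\sigma\}$.

**(B4)** If $T^\circ$ is the diagonal part of $T$, then $b(T,T^\circ)\le4\sum_{i<j}|T_{ij}|^2/(T_{ii}+T_{jj})$.

The function $\sqrt h$ satisfies the triangle inequality. Since $\sum_yE_y\le d_{\rm in}I$, (B2) gives $h\le d_{\rm in}b$. Squared Hellinger distance is at most relative entropy, so every $\pi$ with mean $m$ satisfies
$$\int H_M(T,m)\,d\pi(T)\le J_\pi(M).\tag{S.1}$$

**Lemma 1.** *For $0<\lambda\le1$ and $T_\lambda=S+\lambda(T-S)$,*
$$\tfrac14\lambda^2H_M(S,T)\le H_M(S,T_\lambda)\le\lambda H_M(S,T).\tag{S.2}$$
*The same holds for $h$ and $b$. For $S,T\in K$,*
$$b(S,T)\le4\max\{1,Nh(S,T)\}^2\,\omega_N(S).\tag{S.3}$$

*Proof.* The upper bound in (S.2) is convexity. For the lower bound, let $q_\lambda=p+\lambda(q-p)$. Then $\sqrt{q_\lambda}+\sqrt p\le2(\sqrt q+\sqrt p)$, so $|\sqrt{q_\lambda}-\sqrt p|\ge\frac\lambda2|\sqrt q-\sqrt p|$. Taking suprema gives the statements for $h$ and $b$.

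For (S.3), take $1/\lambda=\max\{1,Nh(S,T)\}$. Then $T_\lambda\in B_N(S)$, and we apply the lower bound for $b$. ∎

## II. Optimal infidelity for every prior

### A. An upper bound on the total information

**Lemma 2.** *Let $\rho$ be a random state on $\mathbb C^d$, let $\sigma$ be a fixed state, and put $\varepsilon=\mathbb E\,b(\rho,\sigma)$. Every adaptive sequence of $n$ single-copy POVMs satisfies*
$$\sum_{k=0}^{n-1}\mathbb E\,J_{\pi_k}(M_{k+1})\le7\sqrt{dn\varepsilon}.$$

*Proof.* We may assume $\varepsilon>0$. Put $\sigma_0=\sigma+(\varepsilon/d)I$ and $\Phi(T)=b(T,\sigma_0)$. By convexity and (B1),
$$\mathbb E\,\Phi(m_k)\le\mathbb E\,\Phi(\rho)\le4\varepsilon.\tag{S.4}$$

Consider one step, with posterior $\pi$, mean $m$ and POVM $M=\{E_y\}$. Let $p_y=\operatorname{Tr}E_ym$, let $m^y$ be the mean after outcome $y$, and put
$$\Delta=\sum_yp_y\Phi(m^y)-\Phi(m)\ge0.$$
We claim that
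$$J_\pi(M)\le2\sqrt{d\big(1+\sqrt{\Phi(m)/\varepsilon}\big)\,\Delta}.\tag{S.5}$$
Keep $\sigma_0$ and $\varepsilon$ fixed. Both sides are continuous as we mix every state in $\pi$ with a vanishing amount of $I/d$. Hence we may assume $m>0$, and we discard zero effects.

Let $Y>0$ solve $YmY=\sigma_0$. Then $\operatorname{Tr}Ym=\operatorname{Tr}Y^{-1}\sigma_0=\operatorname{Tr}\sqrt{\sqrt m\,\sigma_0\sqrt m}$. So $Y$ attains the supremum in (B3) for $\Phi(m)$, and
$$\Phi(m)=\operatorname{Tr}\sigma_0(Y^{-1}-I)^2\ge\frac\varepsilon d\|Y^{-1}-I\|^2.$$
With $c_y=\operatorname{Tr}E_yY^{-1}$, it follows that
$$\sum_yc_y=\operatorname{Tr}Y^{-1}\le d\big(1+\sqrt{\Phi(m)/\varepsilon}\big).\tag{S.6}$$

Since $0\le Y^{-1/2}E_yY^{-1/2}\le c_yI$, for $0\le s<1/c_y$ we have $Y-sE_y>0$ and
$$(Y-sE_y)^{-1}\le Y^{-1}+\frac{s}{1-sc_y}\,Y^{-1}E_yY^{-1}.$$
Put $p_y'=\operatorname{Tr}E_ym^y$. Then $p'_y=\int p_y(T)^2d\pi/p_y\ge p_y$. Use $Y-sE_y$ in (B3), and note that $Y^{-1}\sigma_0Y^{-1}=m$. This gives
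$$\Phi(m^y)\ge\operatorname{Tr}(I-Y)m^y+\operatorname{Tr}(I-Y^{-1})\sigma_0+sp_y'-\frac{sp_y}{1-sc_y}.$$
Choose $s$ with $1-sc_y=\sqrt{p_y/p'_y}$, and average over $y$ using $\sum_yp_ym^y=m$. We obtain
$$\Delta\ge\sum_y\frac{p_y}{c_y}\Big(\sqrt{p_y'}-\sqrt{p_y}\Big)^2.\tag{S.7}$$

Jensen's inequality under the updated posterior, followed by $\log x\le2(\sqrt x-1)$, gives
$$J_\pi(M)\le\sum_yp_y\log\frac{p_y'}{p_y}\le2\sum_y\sqrt{p_y}\Big(\sqrt{p_y'}-\sqrt{p_y}\Big).$$
The Cauchy–Schwarz inequality with (S.6) and (S.7) now proves (S.5).

By (S.4), the expectations of $\Delta$ over the $n$ steps telescope to at most $4\varepsilon$. Also by (S.4), the factor multiplying $\Delta$ in (S.5) has expectation at most $3d$. Cauchy–Schwarz bounds the total information by $2\sqrt{3dn\cdot4\varepsilon}\le7\sqrt{dn\varepsilon}$. ∎

### B. A lower bound on the largest information gain

**Lemma 3.** *Let all POVMs be available. For every distribution $\pi$ on states with mean $m$, and every $1\le r\le d$,*
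$$\int b(T,m)\,d\pi\le Cr\,G(\pi)+C\int\tau_r(T)\,d\pi.$$
*For $r=d$, orthonormal bases suffice.*

*Proof.* Write $m=\sum_i\mu_i|i\rangle\langle i|$ with $\mu_1\ge\dots\ge\mu_d$, and put $k=\min\{2r,d\}$. Let $\Pi$ project onto the span of the $|j\rangle$ with $j>k$. Let $g$ be a standard complex Gaussian vector in that span, so that $\mathbb E\,gg^\dagger=\Pi$.

Consider four measurements. The last two are used only if $k<d$.

- $M_1$ is the eigenbasis of $m$.
- $M_2$ picks a uniformly random maximum matching of $\{1,\dots,k\}$ and a uniformly random $\zeta\in\{1,\mathrm i\}$. It replaces each matched pair of basis vectors by $(|i\rangle\pm\zeta|j\rangle)/\sqrt2$.
- $M_3$ has outcomes $(i,g)$ with $i\le k$. Its effect density with respect to the law of $g$ is $(|i\rangle+g/\sqrt k)(|i\rangle+g/\sqrt k)^\dagger$.
- $M_4$ has effect density $gg^\dagger$ and the additional effect $I-\Pi$.

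Put $H_j=H_{M_j}(T,m)$ and $H=\sum_jH_j$. By (S.1), $\int H\,d\pi\le4G(\pi)$. For $M_2$ we average (S.1) over the random basis. For $M_3$ and $M_4$ we pass to the limit along finer and finer finite partitions of the outcomes. It thus suffices to prove, for every state $T$,
$$b(T,m)\le CrH+C\tau,\qquad \tau=\tau_r(T).\tag{S.8}$$

*Step 1: off-diagonal entries.* Let $t=\operatorname{Tr}\Pi T$, $w=\operatorname{Tr}\Pi m$ and $s_i=\|\Pi T|i\rangle\|$. Define
$$\Sigma_1=\sum_{i<j\le k}\frac{|T_{ij}|^2}{T_{ii}+T_{jj}},\qquad\Sigma_2=\sum_{i\le k}\frac{s_i^2}{T_{ii}+t/k}.$$
Suppose two outcomes are equally likely under $m$ and have probabilities $A\pm X$ under $T$. Their contribution to the squared Hellinger distance is at least
$$\tfrac12\big(\sqrt{A+X}-\sqrt{A-X}\big)^2\ge\frac{X^2}{2A}.$$

In $M_2$ each pair is matched with probability at least $1/k$. For that pair, $A=(T_{ii}+T_{jj})/2$ and $X=\operatorname{Re}(\zeta T_{ij})$. Hence $H_2\ge\Sigma_1/(2k)$.

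In $M_3$, pair $g$ with $-g$. Then $\mathbb EA=T_{ii}+t/k$, and $X$ is a centered real Gaussian with variance $2s_i^2/k$. Cauchy–Schwarz gives
$$H_3\ge\sum_i\mathbb E\frac{X^2}{4A}\ge\sum_i\frac{(\mathbb E|X|)^2}{4\,\mathbb EA}\ge\frac{\Sigma_2}{4k}.$$

*Step 2: reduction to the tail weight $w$.* Apply (B4) in the basis consisting of $|1\rangle,\dots,|k\rangle$ and an eigenbasis of $\Pi T\Pi$ in the range of $\Pi$. For $i\le k$, consider $\sum_{j>k}|T_{ij}|^2/(T_{ii}+T_{jj})$.

- If $T_{ii}\ge t/k$, this sum is at most $2s_i^2/(T_{ii}+t/k)$.
- Otherwise it is at most $\sum_{j>k}|T_{ij}|^2/T_{jj}\le T_{ii}<t/k$, because $T\ge0$.

Thus $b(T,T^\circ)\le4\Sigma_1+8\Sigma_2+4t$. Additivity over blocks gives $b(T^\circ,m)\le H_1+t+w$. Also $(\sqrt t-\sqrt w)^2\le H_1$. Therefore
$$b(T,m)\le C(rH+w).\tag{S.9}$$
For the upper-left $k\times k$ blocks $T'$ and $m'$, the same argument gives
$$b(T',m')\le8\Sigma_1+2H_1\le CrH.\tag{S.10}$$

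*Step 3: the tail weight.* It remains to show that $w\le CrH+C\tau$. This is immediate if $k=d$ or $w\le8\tau$. If $t<w/2$, it follows from $H_1\ge cw$. So assume that $k=2r$, $w>8\tau$ and $t\ge w/2$. By interlacing, $\tau_r(T')\le\tau$ and $\tau_r(\Pi T\Pi)\le\tau$.

Suppose first that $\mu_k\ge w/(16r)$. Let $P$ project onto eigenvectors for the $r$ smallest eigenvalues of $T'$. Then $\operatorname{Tr}PT'\le\tau$, while $\operatorname{Tr}Pm'\ge w/16$. By (B2), $w/16\le2\tau+2b(T',m')$, and (S.10) finishes this case.

Suppose next that $\mu_k<w/(16r)$. Then
$$\|\Pi m\Pi\|\le\sqrt{\mu_kw}\le\frac{t}{2\sqrt r},\qquad\|\Pi T\Pi\|\ge\frac{t-\tau}{\sqrt r}\ge\frac{3t}{4\sqrt r}.$$
The quadratic form $Q=g^\dagger(T-m)g$ therefore has $\mathbb EQ^2\ge\|\Pi(T-m)\Pi\|^2\ge t^2/(16r)$. Gaussian hypercontractivity [25] gives $\mathbb EQ^4\le81(\mathbb EQ^2)^2$, so Hölder's inequality gives $(\mathbb E|Q|)^2\ge\mathbb EQ^2/81$. Hence
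$$H_4\ge\mathbb E\frac{Q^2}{2g^\dagger(T+m)g}\ge\frac{(\mathbb E|Q|)^2}{2(t+w)}\ge\frac{cw}{r}.$$
With (S.9), this proves (S.8). ∎

### C. Proofs of Theorem 1 and Corollary 1

Fix $r$, and put
$$R_k=\mathbb E\,b(\rho,m_k),\qquad\bar\tau=\mathbb E\,\tau_r(\rho),\qquad A_N=\frac{dr^2}{\eta^2N}+\bar\tau.$$
For $k\le N$, convexity gives $b(m_N,m_k)\le\mathbb E[b(\rho,m_k)\mid\mathcal F_N]$. The triangle inequality then gives $R_N\le4R_k$. By Lemma 3 and the choice of settings,
$$R_N\le\frac{Cr}{\eta}\,\mathbb E\,J_{\pi_k}(M_{k+1})+C\bar\tau\qquad(k<N).\tag{S.11}$$

Let $N\ge2$ and $n=\lfloor N/2\rfloor$. Apply Lemma 2 conditionally on $\mathcal F_n$, with $\sigma=m_n$, and then use Jensen's inequality:
$$\sum_{k=n}^{N-1}\mathbb E\,J_{\pi_k}(M_{k+1})\le7\sqrt{d(N-n)R_n}.$$
Averaging (S.11) over $n\le k<N$ gives $R_N\le C\sqrt{A_NR_n}+CA_N$.

Since $A_n\le3A_N$, the ratios $x_N=R_N/A_N$ satisfy $x_N\le C(1+\sqrt{x_n})$, where we may take $C\ge1$. Also $x_1\le1$. By induction, $x_N\le4C^2$ for all $N$. Since $1-F\le b$, this proves Theorem 1. For orthonormal bases, take $r=d$. ∎

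For Corollary 1, fix a deterministic version of Algorithm 1 for each prior $\pi$. With $C$ the constant of Theorem 1, let
$$f_\pi(\rho)=\mathbb E_\rho[1-F(\hat\rho,\rho)]-C\tau_r(\rho),\qquad u=\frac{Cdr^2}{\eta^2N}.$$
Each $f_\pi$ is continuous, and $\int f_\pi\,d\pi\le u$.

Suppose no convex combination of these functions lies in the open convex set $\{f:\max f<2u\}$. The Hahn–Banach theorem then gives a separating measure $\mu$. It is positive because that set is closed under decreasing $f$, so we may normalize it to a probability measure. Then $\int f_\pi\,d\mu\ge2u$ for all $\pi$. Taking $\pi=\mu$ gives a contradiction. ∎

## III. Optimal scaling for every target and every apparatus

### A. Log-concave posteriors

Put $\beta=D/(D+1)\ge1/2$. Integrals written without a measure are Lebesgue integrals over $K$.

**Lemma 4.** *Let $f\not\equiv0$ be continuous and log-concave on $K$. Let $\pi\propto f$ and $\nu\propto f^\beta$ be probability measures, and let $m$ be the mean of $\pi$. Then:*

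*(a) $\pi\le e\,\nu$.*

*(b) $J_\pi(M)\le8\int H_M(S,T)\,d\pi(T)$ for every $S\in K$ and every setting $M$.*

*(c) If $f(x)\ge e^{-u}\max f$, then $h(x,m)\le4e(D+1+u)^2G(\pi)$.*

*Proof.* (a) Integrate $f((1-\beta)x+\beta T)\ge f(x)^{1-\beta}f(T)^\beta$ over $T\in K$. This gives $f(x)^{1-\beta}\int f^\beta\le\beta^{-D}\int f$. Hence $d\pi/d\nu\le\beta^{-D}\le e$.

(b) Fix $y$, and let $P,P'$ be independent copies of $p_y(T)$ with $T\sim\pi$. Affine images and products of log-concave measures are log-concave. So $|P-P'|$ is either zero or has a log-concave density on $[0,\infty)$. Such a variable has second moment at most twice its squared mean [26]. Thus
$$\operatorname{Var}P\le(\mathbb E|P-P'|)^2\le\mathbb E(\sqrt P-\sqrt{P'})^2\;\mathbb E(\sqrt P+\sqrt{P'})^2\le8\operatorname{Var}(\sqrt P)\,\mathbb EP.$$
Now use $\mathbb E[P\log(P/\mathbb EP)]\le\operatorname{Var}P/\mathbb EP$ and $\operatorname{Var}\sqrt P\le\mathbb E(\sqrt P-\sqrt{p_y(S)})^2$, and sum over $y$.

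(c) Let $\lambda=1/(D+1+u)$, $T\sim\pi$ and $T'=(1-\lambda)T+\lambda x$. Log-concavity gives $f(T')\ge e^{-\lambda u}f(T)$. The law of $T'$ is therefore at most $(1-\lambda)^{-D}e^{\lambda u}\pi\le e\,\pi$. By convexity and (S.1),
$$H_M(m+\lambda(x-m),m)\le\mathbb E\,H_M(T',m)\le e\,G(\pi).$$
Apply (S.2) and take the supremum over $M$. ∎

### B. From $N/2$ uses to $N$ uses

Fix the true target $S$, and take all probabilities under $S$. Let $\Lambda_k(T)$ be the likelihood of the first $k$ outcomes at $T$, divided by their likelihood at $S$. It is a product of nonnegative affine functions, hence log-concave. Moreover $\Lambda_k(S)=1$ and $\pi_k\propto\Lambda_k$. Put
$$W_k=\int\Lambda_k^\beta,\qquad\Lambda_k^*=\max_K\Lambda_k,\qquad G_k=G(\pi_k),\qquad a=\frac{\eta}{8e(D+1)}.$$

The weighted arithmetic–geometric mean inequality gives $q^\beta p^{1-\beta}\le(2\beta-1)q+2(1-\beta)\sqrt{pq}$. Summing over outcomes,
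$$\mathbb E[\Lambda_{k+1}(T)^\beta\mid\mathcal F_k]\le\Lambda_k(T)^\beta\big(1-(1-\beta)H_{M_{k+1}}(S,T)\big).\tag{S.12}$$
Integrate over $T$, and use Lemma 4(a,b) and the choice of $M_{k+1}$:
$$\mathbb E[W_{k+1}\mid\mathcal F_k]\le W_k\,e^{-aG_k}.\tag{S.13}$$

Let $v_N=\operatorname{vol}B_N(S)$. Shrinking toward $S$ and using (S.2) gives
$$\operatorname{vol}\{T\in K:Nh(S,T)\le t\}\le t^Dv_N\qquad(t\ge1).\tag{S.14}$$
In particular $v_N>0$, since $h\le2$ on $K$. Define $q_N(z)=\Pr(W_N>e^zv_N)$.

**Lemma 5.** *Let $N\ge2$, $n=\lfloor N/2\rfloor$ and $z\ge D$. Put $\Xi(z)=10^6z^3/a$ and $s(T)=\sqrt{Nh(S,T)/\Xi(z)}$. There is an event $\mathcal G$ with $\Pr(\mathcal G^c)\le q_n(z)+2e^{-z}$ such that $W_N\ge e^{-3z}v_N$ on $\mathcal G$, and*
$$\mathbb E\Big[1_{\mathcal G}\int_{s\ge1}s^4\Lambda_N^\beta\Big]\le e^{-5z}\,\Xi(z)^Dv_N.\tag{S.15}$$

*Proof.* Define
$$U_k=\frac1{v_N}\int_{B_N(S)}\Lambda_k\Big(\frac{S+T}2\Big)^{-1}dT.$$
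For probability vectors $p$ and $q$,
$$\sum_y\frac{2p_y^2}{p_y+q_y}=1+\frac12\sum_y\frac{(p_y-q_y)^2}{p_y+q_y}\le1+\sum_y(\sqrt{p_y}-\sqrt{q_y})^2.$$
Hence $(1+1/N)^{-k}U_k$ is a nonnegative supermartingale starting at $1$.

Let $\mathcal G$ be the event that $W_n\le e^zv_n$ and that, for all $n\le k\le N$,
$$U_k\le e^{1+z},\qquad W_k\exp\Big(a\sum_{i=n}^{k-1}G_i\Big)\le e^zW_n.$$
The maximal inequality for nonnegative supermartingales and (S.13) give the stated bound on $\Pr(\mathcal G^c)$.

Let $x$ maximize $\Lambda_k$. Integrate $\Lambda_k^\beta$ over the points $x/2+(S+T)/4$ with $T\in B_N(S)$. Log-concavity and Jensen's inequality give, on $\mathcal G$ and for $n\le k\le N$,
$$W_k\ge4^{-D}v_N(\Lambda_k^*/U_k)^{\beta/2}\ge e^{-3z}v_N(\Lambda_k^*)^{1/4}.$$
Since $\Lambda_k^*\ge1$, this proves the lower bound on $W_N$. By (S.14), $v_n\le3^Dv_N\le e^{2z}v_N$. So on $\mathcal G$,
$$\tfrac14\log\Lambda_k^*+a\sum_{i=n}^{k-1}G_i\le7z\qquad(n\le k\le N).$$

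Put $g=14z/(aN)$. Let $\kappa$ be the first $k\in[n,N)$ with $G_k\le g$ and $\Lambda_k^*\le e^{28z}$, and set $\kappa=N$ if there is none. This is a stopping time. The last display shows that $\kappa<N$ on $\mathcal G$.

On the event $\kappa<N$, apply Lemma 4(c) at time $\kappa$, once to $S$ and once to any $T$ with $\Lambda_\kappa(T)>0$. The triangle inequality and $D+1\le2z$ give
$$\sqrt{h(S,T)}\le\sqrt{4eg}\,\big(60z-\log\Lambda_\kappa(T)\big).$$
Our choice of $\Xi$ ensures that $\sqrt{h(S,T)/(4eg)}\ge80z\,s(T)$. Hence $\Lambda_\kappa(T)^\beta\le e^{-10zs(T)}$ whenever $s(T)\ge1$. For each such $T$, optional stopping in (S.12) yields
$$\mathbb E[1_{\mathcal G}\Lambda_N(T)^\beta]\le\mathbb E[1_{\kappa<N}\Lambda_\kappa(T)^\beta]\le e^{-10zs(T)}.$$

Finally, integrate over the shells $j\le s<j+1$. By (S.14), the left side of (S.15) is at most
$$\Xi(z)^Dv_N\sum_{j\ge1}(j+1)^{2D+4}e^{-10zj}.$$
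Since $(j+1)^{2D+4}\le2^{6zj}\le e^{4.2zj}$, the sum is at most $e^{-5z}$. ∎

### C. Proofs of Theorem 2 and Corollary 2

*Part (a).* Choose $z_0=CD\log(1/a)\ge10D$ so that $\Xi(z)^D\le e^{z/4}$ for all $z\ge z_0$. We first show that
$$q_N(z)\le3e^{-z/2}\qquad(N\ge1,\ z\ge z_0).\tag{S.16}$$
For $N=1$ this follows from $\mathbb EW_1\le\operatorname{vol}K\le2^Dv_1$.

For $N\ge2$, apply Lemma 5 with $2z$ in place of $z$. On the set $s<1$, use $\mathbb E\Lambda_N^\beta\le1$ and (S.14). On its complement, use (S.15). This gives
$$\mathbb E[1_{\mathcal G}W_N]\le2\,\Xi(2z)^Dv_N\le2e^{z/2}v_N.$$
By Markov's inequality,
$$q_N(z)\le q_{\lfloor N/2\rfloor}(2z)+2e^{-2z}+2e^{-z/2},$$
and (S.16) follows by induction on $N$.

Now let $N\ge2$ and $z\ge z_0$. By Lemma 5, (S.16) and Markov's inequality, with probability at least $1-4e^{-z/2}$,
$$\int_{s\ge1}s^4\Lambda_N^\beta\le e^{-3z}v_N\le W_N.$$
On this event Lemma 4(a) gives $\int s^4\,d\pi_N\le2e$. That is,
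$$\int h(S,T)^2\,d\pi_N(T)\le2e\,\Xi(z)^2/N^2.$$
Integrating this tail bound shows that the expectation is at most $C(z_0^3/(aN))^2\le C(\Gamma/N)^2$. The case $N=1$ is trivial because $h\le2$.

*Part (b).* Convexity, (S.3) and part (a) give $\mathbb E_T\,b(T,\hat S)\le C\Gamma^2\omega_N(T)$ for every $T\in K$.

If $T\in B_N(S)$ and $T'\in B_N(T)$, then $h(S,T')\le4/N$. By (S.3), $b(S,T')\le64\,\omega_N(S)$. Hence $\omega_N(T)\le130\,\omega_N(S)$, which proves the upper bound.

For the lower bound, fix any protocol and any $T\in B_N(S)$. Let $P_S$ and $P_T$ be the laws of its transcript. At each step, the two conditional outcome distributions have Bhattacharyya coefficient at least $1-1/(2N)$. By induction,
$$\int\sqrt{dP_S\,dP_T}\ge\Big(1-\frac1{2N}\Big)^N\ge\frac12.$$
Cauchy–Schwarz gives $\int\min(dP_S,dP_T)\ge1/8$. Every estimate satisfies $b(S,\hat S)+b(T,\hat S)\ge b(S,T)/2$. So one of the two risks is at least $b(S,T)/32$. Take the supremum over $T$. ∎

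For Corollary 2, part (a) and convexity give $\mathbb E_S\,h(S,\hat S)\le C\Gamma/N$. In the first two cases $h=b$ by (B2). In QDT, probe with the $d$ vectors of a basis attaining (B2) for the pair $P_i,P_i'$. This shows that $b(P_i,P_i')\le d\,h$. Summing over $i$ and dividing by $d$ gives $b\le Lh$. ∎

## IV. Determining the optimal scaling

### A. Proof of Theorem 3

By completeness, finitely many effects span $\mathcal L$. Hence $h(T,T')\ge c\|T-T'\|^2$ for positive semidefinite $T,T'\in\mathcal L$ of trace at most $2$. For singular $S$, this and $h\le d_{\rm in}b$ give
$$ct^2\le\gamma(t)\le d_{\rm in}t\quad(t\le1),\qquad c/N\le t_N\le C/\sqrt N.\tag{S.17}$$
By (S.2), $\gamma(\lambda t)\le\lambda\gamma(t)$ for $0<\lambda\le1$.

*Part (a), upper bound.* Let $N$ be large and $T\in B_N(S)$, so that $\|T-S\|^2\le C/N$. Write $T$ in blocks with respect to $\operatorname{supp}S\oplus\ker S$. Then $T=T'+Z'$, where
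$$T'=AA^\dagger,\qquad A=\begin{pmatrix}T_{11}^{1/2}\\T_{21}T_{11}^{-1/2}\end{pmatrix},\qquad Z'=0\oplus(T_{22}-T_{21}T_{11}^{-1}T_{12})\ge0.$$
Both $T'$ and $Z'$ lie in $\mathcal L$. The matrix $A$ depends smoothly on $T$ near $S$, so (B1) gives
$$b(S+Z',T)\le b(S,T')\le C/N.$$

If $S$ is nonsingular, then $T=T'$ and we are done. Otherwise put $t=\operatorname{Tr}Z'$. The triangle inequality gives $\gamma(t)\le h(S,S+Z')\le C/N$, so $t\le Ct_N$. Therefore
$$b(S,T)\le2b(S,T')+2t\le Ct_N.$$

*Part (a), lower bound.* For large $N$, continuity gives a target $T$ with $b(S,T)=1/(d_{\rm in}N)$. It lies in $B_N(S)$, which settles the nonsingular case.

For singular $S$, take $t=t_N/2$ and $Z$ with $h(S,S+tZ)\le2/N$. Restore the normalization by setting
$$Q=I+t\,d_{\rm in}\operatorname{Tr}_1Z,\qquad T=(I\otimes Q^{-1/2})(S+tZ)(I\otimes Q^{-1/2})\in K.$$
By (B1) and (S.17), $b(T,S+tZ)\le Ct^2\le C/N$. Hence $h(S,T)\le C/N$.

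Since $S$ and $Z$ have orthogonal supports, $b(S,S+tZ)=t$. So $\sqrt{b(S,T)}\ge\sqrt t-Ct$. Now (S.3) gives $\omega_N(S)\ge ct_N$.

*Part (b).* By (a), we may assume that $S$ is singular. If the ranges of the dark effects span $\ker S$, some finite sum of dark effects is positive definite on $\ker S$. A dark effect $E$ contributes $t\operatorname{Tr}EZ$ to $H_M(S,S+tZ)$. Thus $\gamma(t)\ge ct$ and $t_N=O(1/N)$.

Otherwise, let $Z$ be the normalized projector onto the part of $\ker S$ orthogonal to all those ranges. It lies in $\mathcal L$. The functions $M\mapsto H_M(S,S+tZ)/t$ are continuous, and they decrease pointwise to $0$ as $t\downarrow0$. By Dini's theorem the convergence is uniform on $\mathcal M$. Hence $\gamma(t)=o(t)$, and $Nt_N\to\infty$.

*Part (c).* Again assume that $S$ is singular. By the Tarski–Seidenberg theorem, $\gamma$ is a semialgebraic function. A positive semialgebraic function is asymptotic at $0$ to $ct^{s}$ for some rational $s$ [27]. By (S.17), $1\le s\le2$. Part (a) gives the claim with $\alpha=1/s$. ∎

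### B. Proof of Theorem 4

The effects of standard QPT are the matrices $d\,|w\rangle\langle w|$, where $w$ is a unit product vector. We identify vectors in $\mathbb C^d\otimes\mathbb C^d$ with $d\times d$ matrices. Product vectors are then the matrices of rank at most one.

We have $(\sqrt{x+y}-\sqrt x)^2\asymp y^2/(x+y)$, and the right side increases with $y$. Every $Z$ in the definition of $\gamma$ dominates $d^{-2}|v\rangle\langle v|$ for some unit vector $v\in\ker S$. Hence
$$\gamma(t)\asymp\inf_{v\in\ker S,\ \|v\|=1}\ \sup_w\frac{t^2|\langle v|w\rangle|^4}{\langle w|S|w\rangle+t|\langle v|w\rangle|^2},\tag{S.18}$$
where $w$ runs over product vectors with $\|w\|\le1$. By homogeneity, any other fixed bound on $\|w\|$ gives the same order.

*The endpoints.* Any nonsingular $S$ has $\alpha=1$.

For amplitude damping with probability $\lambda\in(0,1)$, we have $\langle w|S|w\rangle\asymp\delta^2$, where
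$$\delta^2=|w_{00}+\sqrt{1-\lambda}\,w_{11}|^2+|w_{01}|^2.$$
The identity $w_{00}w_{11}=w_{01}w_{10}$ gives $|w_{11}|^2\le C\delta$, and so also $|w_{00}|^2\le C\delta$. For the kernel vector $v\propto\sqrt{1-\lambda}\,|00\rangle-|11\rangle$, we obtain $|\langle v|w\rangle|^4\le C\delta^2$. Thus $\gamma(t)\le Ct^2$ and $\alpha=1/2$.

*The construction.* Let $\alpha=\ell/q\in(1/2,1)$, and put $p=q-\ell$, so that $1\le p<\ell$. Take $d=2\ell$. Let $V$ be the space of $d\times d$ matrices whose $\ell$ diagonal $2\times2$ blocks have the form
$$A_k=\begin{pmatrix}x_{p-1}&x_p\\x_k&x_{k+1}\end{pmatrix}\quad(0\le k<\ell,\ k\ne p-1),\qquad A_\ell=\begin{pmatrix}x_0&x_p\\x_\ell&0\end{pmatrix}$$
for some $x_0,\dots,x_\ell\in\mathbb C$. The entries outside these blocks are arbitrary. For $\alpha=2/3$ this gives $d=4$.

Each $x_j$ appears in at least two blocks, so no element of $V$ has exactly one nonzero diagonal block. Hence $V$ contains no subspace $\mathbb C^d\otimes\psi$ with $\psi\ne0$. If $\Pi$ projects onto $V^\perp$, this means that $Q=\operatorname{Tr}_1\Pi$ is positive definite. Therefore
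$$S=d^{-1}(I\otimes Q^{-1/2})\,\Pi\,(I\otimes Q^{-1/2})$$
is a trace-preserving process.

The map $I\otimes Q^{1/2}$ preserves product vectors and sends $V$ onto $\ker S$. So (S.18) becomes
$$\gamma(t)\asymp\inf_f\sup_w\frac{t^2|f(w)|^4}{\delta(w)^2+t|f(w)|^2}.\tag{S.19}$$
Here $\delta(w)$ is the distance from $w$ to $V$, and $f(w)=\langle v|I\otimes Q|w\rangle$ for a unit vector $v\in V$. Since $Q>0$, the restrictions $f|_V$ have norm at least $c$. Up to scale, they include every nonzero linear form on $V$.

We show that $\gamma(t)\asymp t^{q/\ell}$. By Theorem 3(a), this proves the theorem.

*Upper bound on $\gamma$.* Let $w$ have rank at most one, with $\|w\|\le1$. Put $\delta=\delta(w)\le1$, and let the $x_j$ be the coordinates of the projection of $w$ onto $V$. Then $|x_j|\le1$. The diagonal blocks of $w$ have zero determinant, so
$$|x_px_k-x_{p-1}x_{k+1}|\le C\delta\quad(0\le k<\ell),\qquad|x_px_\ell|\le C\delta.\tag{S.20}$$
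The case $k=p-1$ holds trivially.

We claim that $|x_p|\le C\delta^{p/q}$. Since $p/q<1/2$, we may assume $|x_p|^2>C_1\delta$ for a large constant $C_1$. Put $\xi=x_{p-1}/x_p$ and $\mu=\max\{1,|\xi|\}$. Then (S.20) reads
$$x_k=\xi x_{k+1}+O(\delta/|x_p|),\qquad x_\ell=O(\delta/|x_p|).$$
Iterating from $\ell$ down to $p$, and then from $p$ down to $0$, gives
$$|x_p|^2\le C\mu^{\ell-p}\delta,\qquad|x_0-\xi^px_p|\le C\mu^p\delta/|x_p|\le\tfrac12\mu^p|x_p|.$$
The second estimate and $|x_0|\le1$ imply $\mu^p|x_p|\le2$ when $|\xi|\ge1$. This bound is trivial when $|\xi|<1$. Substituting it into the first estimate gives $|x_p|^{q/p}\le C\delta$, as claimed.

Choose $f$ with $f|_V$ proportional to $x_p$. Then $|f(w)|\le C(|x_p|+\delta)\le C\delta^{p/q}$. The ratio in (S.19) is therefore at most
$$C\min\{t^2\delta^{4p/q-2},\ t\,\delta^{2p/q}\}\le Ct^{q/\ell}.$$
The last step holds because the first term decreases in $\delta$, the second increases, and they agree at $\delta^{2\ell/q}=t$.

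*Lower bound on $\gamma$.* Let $A=\bigoplus_ku_k\psi_k^T$ be a block-diagonal matrix whose blocks have rank at most one and bounded factors. For independent random signs $\epsilon_k$, consider
$$w=\Big(\bigoplus_k\epsilon_ku_k\Big)\Big(\bigoplus_k\epsilon_k\psi_k\Big)^T.$$
It has the same diagonal blocks as $A$, and its mean is $A$. So some choice of signs gives $\delta(w)=\delta(A)$ and $|f(w)|\ge|f(A)|$. We may therefore test the supremum in (S.19) on such matrices $A$.

Fix $f$. In the coordinates of $V$, some coefficient of $f|_V$ has modulus at least $c$. There are three cases.

1. The coefficient belongs to an entry outside the diagonal blocks. The corresponding matrix unit has $\delta=0$, so the ratio in (S.19) is at least $ct$.
2. It belongs to $x_k$ with $k>p$. Set $x_k=1$ and all other coordinates to zero. Every block then has zero first row, and $\delta=0$. The ratio is again at least $ct$.
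3. It belongs to $x_k$ with $k\le p$. Let $A(z)$ be the block-diagonal matrix with $x_j=z^j$, but with the zero entry of $A_\ell$ replaced by $z^q$. Its blocks have rank at most one, and $\delta(A(z))\le|z|^q$. Apply Cauchy's estimate to the polynomial $f(A(z))$. It gives a point $z$ with $|z|^{2\ell}=t$ and $|f(A(z))|\ge c|z|^k\ge c|z|^p$. The ratio is at least $ct|z|^{2p}=ct^{q/\ell}$.

In every case the supremum is at least $ct^{q/\ell}$, uniformly in $f$. ∎

### C. Proof of Theorem 5

Write $\sigma=\mathcal N(|\Psi\rangle\langle\Psi|)$, where
$$\mathcal N(T)=\sum_j(I\otimes L_j)\,T\,(I\otimes L_j)^\dagger,\qquad L_j:\mathbb C^d\to\mathbb C^{d_B}.$$
The process $S$ produces the output $\mathcal N(S)$. By (B2), $h(S,T)=b(\mathcal N(S),\mathcal N(T))$.

Suppose that $R$ exists. It acts on the ancilla and so commutes with the process. Hence $(I\otimes R)\mathcal N(S)(I\otimes R)^\dagger=S$ for every $S\in K$. By (B1), $b(S,T)\le\|R\|_{\rm op}^2\,h(S,T)$, which proves the first statement.

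Suppose that no such $R$ exists. Take $Z=|\Psi\rangle\langle\Psi|$ and $S=(I-Z)/(d^2-1)\in K$. Let $\phi\in\ker\mathcal N(S)$, and write $\phi=(I\otimes R^\dagger)|\Psi\rangle$ for some operator $R$.

Each vector $(I\otimes L_j^\dagger)\phi$ lies in $\ker S=\mathbb C|\Psi\rangle$, so $RL_j=c_jI$ for scalars $c_j$. Then
$$(I\otimes R)\,\sigma\,(I\otimes R)^\dagger=\Big(\sum_j|c_j|^2\Big)|\Psi\rangle\langle\Psi|.$$
Our assumption forces every $c_j$ to vanish, and so $\sigma\phi=0$.

It follows that $\mathcal N(Z)=\sigma\le C\,\mathcal N(S)$. Passing from $S$ to $S+tZ$ therefore multiplies each $p_y$ by a factor in $[1,1+Ct]$. Hence $\gamma(t)\le Ct^2$. By (S.17) and Theorem 3(a), $\omega_N(S)\asymp N^{-1/2}$. ∎
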